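# Minimal Orders for Loop Shaping of Lag Plants: An Equivalent Dead-time Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-order controller is often obtained by reducing the plant with small relative error in the operating bandwidth and then shaping the loop of the reduced plant. This paper determines how many states such a design needs, whatever algorithm is used, when the plant is a single-input single-output product of first-order lags and the desired loop shape is $\omega_0/s$. Two quantities are studied: the least order of a stable minimum phase reduced model with a prescribed robust stability measure, and the least order of any stabilizing controller with a prescribed sensitivity bound. Both are given by one explicit function of the time constants, up to an arbitrarily small relative change in $\omega_0$ and an additive constant independent of the plant. In this sense a design of order $k$ sees the plant as a pure dead time, which is $n-\sqrt{k(2n-k)}$ for $(s+1)^{-n}$. The lower bounds follow from a Bode-type integral inequality that contains the order and holds for all rational plants. Examples show that loop shaping can require unboundedly more states than a small frequency-limited relative error does.

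## 1. Introduction

Models of thermal, chemical and other distributed processes often contain hundreds of time constants, whereas their controllers are expected to have few states. Model order reduction (MOR) bridges the two by replacing the plant

$$H(s)=C(sI-A)^{-1}B+D$$

with a reduced-order model (ROM) $\tilde H(s)$, for which a controller $K(s)$ is designed. The appropriate error for this purpose is the relative error $\Delta_r=\tilde H^{-1}(H-\tilde H)$. If both models are stable and $K$ stabilizes $\tilde H$, then $K$ also stabilizes $H$ whenever the robust stability measure

$$\big\|(I+K\tilde H)^{-1}K\tilde H\,\Delta_r\big\|_{\mathcal H_\infty}\tag{1}$$

is less than one [2].

Balanced stochastic truncation bounds $\Delta_r$ at all frequencies [3], and frequency-limited variants of balancing concentrate the accuracy in an interval [4, 5]. Zulfiqar, Du, Song, Xiao and Sreeram [1] observe that the weight in (1) is close to the identity inside the bandwidth and small outside it. They therefore minimize the frequency-limited $\mathcal H_2$ norm of $\Delta_r$, design controllers for the loop shape $\omega_0/s$ by the method of [6], and compare algorithms by (1). Their algorithm gives the smallest value of (1) in all three of their examples. This leaves open how far any algorithm could go at a given order.

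The classical limitations on bandwidth come from right half-plane poles and zeros and from dead times [7, 8]. They apply equally to controllers of all orders, and they place no limit on the bandwidth of a stable minimum phase plant. For a pure dead time, the optimal weighted sensitivity is known [9, 10]. Order-dependent limitations have been obtained for monotonic tracking [11].

The closest precedent is Skogestad's half rule [12], a tuning heuristic that lumps the lags neglected by a PI or PID controller into an effective dead time. On the mathematical side, the closest work is weighted polynomial and rational approximation [13–15]. We borrow from it the equilibrium measure in an external field and its discretization by quantiles. We know of no earlier result that gives the best effective dead time at a prescribed controller order.

This paper gives that dead time for every plant $H(s)=\prod_{i=1}^n(1+\tau_is)^{-1}$ with $\tau_i>0$. At order $k$ it is

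$$\vartheta_k=\sup_{t>0}\Big[\sum_{i=1}^n\Big(t+\tau_i-\sqrt{t^2+\tau_i^2}\Big)-kt\Big].\tag{2}$$

Theorem 3.5 shows that the crossover frequency attainable at order $k$ is that of the plant $e^{-\vartheta_ks}$, up to any fixed relative tolerance and a bounded number of states. This holds both for criterion (1) with the exact loop shape and for arbitrary controllers under a sensitivity bound. Two examples then show that the frequency-limited error can understate the required order by an unbounded factor.

## 2. Preliminaries

Transfer functions are real and scalar unless stated otherwise, and order means McMillan degree. A rational function is *stable* if it is proper and has no poles in $\operatorname{Re}s\ge0$. It is *stable minimum phase* if its inverse is also stable. The supremum norm on the imaginary axis is written $\|\cdot\|_\infty$.

Let $\mathcal A$ be the set of real functions that are analytic in $\operatorname{Re}s>0$ and continuous on the closed half-plane, including $\infty$. Stable rational functions are dense in $\mathcal A$.

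**Definition 2.1.** A *lag plant* is a function $H(s)=\prod_{i=1}^n(1+\tau_is)^{-1}$ with $n\ge1$ and $\tau_i>0$. With $g(x)=1+x-\sqrt{1+x^2}$, put

$$N_H(a)=\sum_{i=1}^ng(a\tau_i),\qquad \mathcal K_H(\theta)=\max_{a\ge0}\big[N_H(a)-\theta a\big]\quad(\theta>0).$$

The function $N_H$ is increasing, concave and bounded by $n$. Setting $t=1/a$ shows that $\mathcal K_H(\theta)\le k$ if and only if $\vartheta_k\le\theta$.

### 2.1. Problem Formulation

The loop shape $\omega_0/s$ has sensitivity $S_0=s/(s+\omega_0)$ and complementary sensitivity $T_0=\omega_0/(s+\omega_0)$.

**Problem R.** For $0<\mu<1$, find the least order $r^*$ of a stable minimum phase ROM with $\|T_0\Delta_r\|_\infty\le\mu$. The feedthrough of the ROM is free. This is criterion (1) for the controller $K=\omega_0/(s\tilde H)$.

**Problem C.** For $M>1$, find the least order $k^*$ of a proper internally stabilizing controller such that $S=(1+KH)^{-1}$ satisfies $|S(j\omega)|\le M|S_0(j\omega)|$ for all $\omega$.

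Problem C also covers inexact loop shapes and non-minimum phase ROMs. Suppose that $K$ stabilizes a stable ROM with sensitivity bounded by $M_0|S_0|$, and that (1) is at most $\mu<1$. Since

$$1+KH=(1+K\tilde H)\Big(1+\frac{K\tilde H}{1+K\tilde H}\Delta_r\Big),$$

the controller is feasible for Problem C with $M=M_0/(1-\mu)$.

### 2.2. Existing Results for a Pure Dead Time

Take $\omega_0=1$. The two problems involve the weight

$$W(s)=\frac{1+\alpha s}{c+s},\qquad c=1-\alpha,$$

and a level $\gamma$. Problem R has $\alpha=0$ and $\gamma=\mu$, and Problem C has $\alpha=1$ and $\gamma=M$.

Let $\beta>0$ solve $|W(j\beta)|=\gamma$. Put $\phi_1=\arg(c+j\beta)$, $\phi_2=\arg(1+j\alpha\beta)$, and $\Theta(\gamma)=(\pi-\phi_1-\phi_2)/\beta$. Explicitly,

$$\Theta=\frac{\mu\arccos(-\mu)}{\sqrt{1-\mu^2}}\quad\text{(Problem R)},\qquad \Theta=\sqrt{M^2-1}\,\arccos\frac1M\quad\text{(Problem C)}.\tag{3}$$

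The next lemma is an instance of the theory in [9, 10]. We include a proof of the form needed here.

**Lemma 2.2.**

(a) *Let $Z$ be analytic in $\operatorname{Re}s>0$ and bounded in $\operatorname{Re}s\ge1$. If $|W-e^{-\theta s}Z|\le\gamma$ in $\operatorname{Re}s>0$, then $\theta\le\Theta(\gamma)$.*

(b) *If $0<\theta<\Theta(\gamma)$, there is $Q\in\mathcal A$ such that $V=W(1-e^{-\theta s}Q)$ belongs to $\mathcal A$ and $\|V\|_\infty<\gamma$. For $\alpha=0$, $Q$ has no zero in the closed half-plane, including $\infty$. For $\alpha=1$, $Q(\infty)=0$ and $V(\infty)=1$.*

*Proof.* (a) The function $W-e^{-\theta s}Z$ defines a causal operator on $L^2(0,\infty)$ of norm at most $\gamma$. Its output agrees with that of $W$ on $[0,\theta]$.

Suppose that $\theta>\Theta(\gamma)$. Choose $\gamma'>\gamma$ with $\Theta'=\Theta(\gamma')\le\theta$, and let $\beta,\phi_1,\phi_2$ correspond to $\gamma'$. Apply the input $u(t)=|c+j\beta|\sin(\beta t+\phi_1)$ on $[0,\Theta']$, and zero afterwards. On this interval the state of $W$ is $\sin\beta t$, and its output is

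$$|1+j\alpha\beta|\sin(\beta t+\phi_2)=\gamma'u(\Theta'-t).$$

The operator norm is therefore at least $\gamma'$, a contradiction.

(b) By continuity, $\theta=\Theta(\gamma_1)$ for some admissible $\gamma_1<\gamma$. With the corresponding $\beta$, define

$$d(s)=\gamma_1(c+s)+(1-\alpha s)e^{-\theta s},\qquad Q_*(s)=\frac{(\gamma_1^2-\alpha)(s^2+\beta^2)}{(1+\alpha s)\,d(s)}.$$

Let the delay in $d$ increase from $0$ to $\theta$. Initially $d$ is a Hurwitz polynomial, and its zeros in the closed right half-plane remain in a bounded set. A zero can reach the axis only at $\pm j\beta$, and this first happens at delay $\theta$.

These two zeros are simple, because at each of them

$$\frac{d'(s)}{\gamma_1(c+s)}=\frac1{c+s}+\frac{\alpha}{1-\alpha s}+\theta$$

has positive real part. Hence $Q_*$ is analytic and nonzero at every finite point of the closed half-plane. Direct calculation gives

$$V_*:=W(1-e^{-\theta s}Q_*)=\gamma_1\frac{1+\alpha s+\gamma_1(c-s)e^{-\theta s}}{d(s)},$$

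so $|V_*|=\gamma_1$ on the axis. We take $Q=UQ_*$ for a roll-off factor $U$, which gives $V=W(1-U)+UV_*$.

For $\alpha=0$, we have $Q_*(s)\sim\gamma_1s$ at infinity. The choice $U=(1+\delta s)^{-1}$ gives $Q(\infty)\ne0$ and $\|V\|_\infty\le\gamma_1+\delta$.

For $\alpha=1$, $Q_*$ is bounded and $Q_*(0)=1$. Take $U=(1+\delta s)^{-\lambda}$. For $|\omega|\le\delta^{-1/2}$,

$$|V|\le\gamma_1+\lambda\delta\sqrt{1+1/\delta}.$$

For $|\omega|\ge\delta^{-1/2}$ and small $\delta$, we have $|W|\le\gamma_1$, so

$$|V|\le\gamma_1(|1-U|+|U|)\le\gamma_1(1+\lambda\pi/2).$$

Taking $\lambda$ and $\delta$ small finishes the proof. ∎

## 3. Main Results

We first show that a loop of limited order must contain a dead time. We then construct a compensator that leaves essentially only this dead time. Together the two results determine $r^*$ and $k^*$.

### 3.1. An Integral Inequality Containing the Order

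For $a>0$, define the signed measure $\sigma_a=\sigma_a^+-\sigma_a^-$ by

$$d\sigma_a^+=\frac{a\,d\omega}{\pi\omega^2}\quad(|\omega|>a),\qquad d\sigma_a^-=\frac{a\,d\omega}{\pi\sqrt{a^2-\omega^2}\,\big(a+\sqrt{a^2-\omega^2}\big)}\quad(|\omega|<a).$$

**Lemma 3.1.** *The measure $\sigma_a$ has total mass zero. Its potential $\psi_a(p)=\int\log|j\omega-p|\,d\sigma_a(\omega)$ satisfies $0\le\psi_a\le1$ on $\mathbb C$, and $\psi_a(-1/\tau)=g(a\tau)$ for $\tau>0$.*

*Proof.* Let $w(s)=s/(a+\sqrt{s^2+a^2})$ in $\operatorname{Re}s>0$. This function is bounded, $w-1\in\mathcal H_2$, and

$$w(j\omega)=\frac{j\omega}{a+\sqrt{a^2-\omega^2}}\quad(|\omega|\le a),\qquad w(j\omega)=\sqrt{1-\frac{a^2}{\omega^2}}+\frac{ja}{\omega}\quad(|\omega|\ge a).$$

Thus $0\le\operatorname{Re}w\le1$. Moreover $d\sigma_a=-\pi^{-1}d\operatorname{Im}w(j\omega)$, so the total mass is zero.

For $p=x+jy$ with $x>0$, integration by parts and the conjugate Poisson formula give

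$$\psi_a(p)=\frac1\pi\int\operatorname{Im}w(j\omega)\,\frac{\omega-y}{x^2+(\omega-y)^2}\,d\omega=1-\operatorname{Re}w(p).$$

The potential is even in $x$. It is continuous, because the density of $\sigma_a$ is in $L^{3/2}$ and decays like $\omega^{-2}$. Finally, $1-w(1/\tau)=g(a\tau)$. ∎

For any nonzero rational $H$, put

$$N_H(a)=\int\log|1/H(j\omega)|\,d\sigma_a=\sum_{\text{poles}}\psi_a(p)-\sum_{\text{zeros}}\psi_a(z),$$

where the sums run over finite poles and zeros. For lag plants this agrees with Definition 2.1.

**Theorem 3.2.** *Let $H$ and $G$ be nonzero rational functions, with $G$ of order at most $k$. Suppose that $GH=X/Y$, where $X,Y$ are stable and $\|X\|_\infty,\|Y\|_\infty\le1$. For $a>0$ with $Y(a)\ne0$, and $0<\epsilon\le1$, put*

$$\Lambda=\min_{a\le b\le(1+\epsilon)a}N_H(b)-k-\frac{10}{\sqrt\epsilon}\log\frac1{|Y(a)|}.$$

*Then*

$$|X(s)|\le\exp\Big(-\frac{\Lambda\operatorname{Re}s}{(1+\epsilon)\,a\,(1+|s|/a)^2}\Big),\qquad\operatorname{Re}s>0.\tag{4}$$

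*Proof.* The functions $u=-\log|X(j\omega)|$ and $v=-\log|Y(j\omega)|$ are nonnegative. Since $G$ has at most $k$ zeros, Lemma 3.1 gives $\int\log|G|\,d\sigma_b\le k$. Therefore

$$\int u\,d\sigma_b^++\int v\,d\sigma_b^-\ \ge\ \int(u-v)\,d\sigma_b\ \ge\ N_H(b)-k.\tag{5}$$

We average (5) over $b\in[a,(1+\epsilon)a]$. For these $b$, we have $\sigma_b^+\le(1+\epsilon)\sigma_a^+$.

The density of $\sigma_b^-$ is at most $\pi^{-1}[a(b-|\omega|)]^{-1/2}$ on $|\omega|<b$. Its average is thus at most $2/(\pi a\sqrt\epsilon)$ and vanishes for $|\omega|>2a$. Hence this average is at most $10\epsilon^{-1/2}P_a$, where

$$P_s(\omega)=\frac{\operatorname{Re}s}{\pi|s-j\omega|^2}$$

is the Poisson kernel. The Poisson–Jensen inequality gives $\int vP_a\,d\omega\le\log|1/Y(a)|$. It follows that

$$(1+\epsilon)\int u\,d\sigma_a^+\ge\Lambda.$$

Finally, $|s-j\omega|\le|\omega|(1+|s|/a)$ for $|\omega|\ge a$. A second use of the Poisson–Jensen inequality yields

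$$\log\frac1{|X(s)|}\ge\int uP_s\,d\omega\ge\frac{\operatorname{Re}s}{a(1+|s|/a)^2}\int u\,d\sigma_a^+.\qquad∎$$

**Remark 1.** Consider an internally stable loop with a $p\times p$ plant, $\|S\|_\infty\le M$, and $\det H\det K\not\equiv0$. Theorem 3.2 applies to $\det H$, with $G=\det K$, $X=\det(I-S)/(M+1)^p$ and $Y=\det S/(M+1)^p$. The order of $\det K$ is at most that of $K$. Sharpness is proved below only for scalar lag plants.

### 3.2. Compensating a Lag Plant to a Dead Time

The first step exchanges arbitrarily slow lags for a smaller number of equal lags.

**Lemma 3.3.** *Let $x_1,\dots,x_\nu\ge R>0$, $L=R\sum_i1/x_i$, and $J=\lfloor L-L^{2/3}\rfloor$. If $L$ exceeds an absolute constant, there is a real Hurwitz polynomial $p_1$ of degree $\nu-J$ such that*

$$\Big\|\frac{p_1(s)(1+Rs)^J}{\prod_i(1+x_is)}-1\Big\|_\infty=O\big(L^2e^{-L^{1/3}}\big),$$

*with an absolute implied constant.*

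*Proof.* The map $\zeta=(1+Rs)/(1-Rs)$ sends the left half-plane to the unit disc and sends $-1/x_i$ to $a_i=(x_i-R)/(x_i+R)\in[0,1)$. Let

$$b(\zeta)=\prod_i\frac{\zeta-a_i}{1-a_i\zeta},\qquad\lambda=L^{-1/3},\qquad\varrho=\frac{1-\lambda}{1+\lambda}.$$

On $|\zeta|=\varrho$,

$$|b|\le\prod_i\frac{\varrho+a_i}{1+\varrho a_i}=\prod_i\frac{1-\lambda R/x_i}{1+\lambda R/x_i}\le e^{-2\lambda L}.$$

Also $\varrho^{-J}\le e^{2\lambda J/(1-\lambda^2)}\le e^{2\lambda L/(1+\lambda)}$. By Cauchy's estimate, each of the first $J$ Taylor coefficients of $b$ has modulus at most $e^{-\lambda^2L}$. The Taylor polynomial $b_J$ of degree less than $J$ therefore satisfies $|b_J|\le\varepsilon:=Je^{-L^{1/3}}$ on the unit circle.

By Rouché's theorem, $b-b_J$ has exactly $\nu$ zeros in the disc, and at least $J$ of them are at the origin. Hence

$$1-\frac{b_J}{b}=\Psi\chi_2,\qquad\Psi=\frac{\zeta^J\chi_1(\zeta)}{\prod_i(\zeta-a_i)}.$$

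Here $\chi_1$ is real and monic of degree $\nu-J$, with all zeros in the open disc. The polynomial $\chi_2$ has degree less than $J$ and no zeros in the closed disc.

The function $\log\Psi$ is analytic outside the disc and vanishes at infinity. Thus, for a suitable branch, the Taylor coefficients of $\log\chi_2$ are Fourier coefficients of $\log(1-b_J/b)$. Each has modulus at most $2\varepsilon$.

Only the first $J$ of these coefficients are needed to recover $\chi_2$ by exponentiation. Comparing absolute sums of coefficients gives $|\chi_2-1|\le e^{2J\varepsilon}-1$ on the circle. Consequently $\Psi=1+O(J\varepsilon)$ there. In the variable $s$, the function $\Psi$ has the stated form. ∎

**Proposition 3.4.** *Fix $\theta>0$ and a stable strictly proper function $\Xi$. If $a$ is large and $H$ is a lag plant with $N_H'(a)\le\theta$, there is a stable minimum phase $G$ such that*

$$\operatorname{order}(G)\le N_H(a)-aN_H'(a)+o(a),\qquad\|(GH-e^{-\theta s})\,\Xi\|_\infty=o(1).$$

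*The error terms are uniform in $H$ as $a\to\infty$.*

*Proof.* Measure frequency in units of $a$, so that the time constants become $x_i=a\tau_i$. Put

$$\kappa(x)=1-\frac1{\sqrt{1+x^2}},\qquad\varphi(x)=xg'(x)=\frac{x}{\sqrt{1+x^2}\,\big(x+\sqrt{1+x^2}\big)}.$$

Then

$$k:=\sum_i\kappa(x_i)=N_H(a)-aN_H'(a),\qquad m:=\sum_i\varphi(x_i)=aN_H'(a)\le\theta a.$$

It suffices to make $\|GH\|_\infty$ bounded by an absolute constant and $GH(j\omega)=e^{-j\theta a\omega}+o(1)$ on $|\omega|\le A/a$, for each fixed $A$. We use the elementary inequalities

$$\varphi(x)\ge\frac{x}{2(1+x^2)},\qquad0\le x\kappa'(x)\le2\varphi(x),\qquad|x\varphi'(x)|\le\varphi(x).\tag{6}$$

*Step 1: slow lags.* Let $R=a^{1/3}$, and let $E$ be the sum of $1/x_i$ over the $\nu$ lags with $x_i\ge R$. By (6), $E\le4\theta a$.

If $E\le1$, let $p_1$ cancel these lags and put $J=0$. Otherwise apply Lemma 3.3, with $L=RE\ge R$. In both cases $J/R=E+o(a)$, and

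$$p_1H=(1+o(1))H_1$$

uniformly on the axis. Here $H_1$ is obtained from $H$ by replacing the slow lags with $J$ lags equal to $R$.

Let $k_1,m_1$ be the sums of $\kappa,\varphi$ for $H_1$. As $x\to\infty$, we have $1-\kappa(x)\sim1/x$ and $\varphi(x)\sim1/(2x)$. Therefore

$$\deg p_1+k_1=k+o(a),\qquad m_1=m+o(a).$$

*Step 2: a continuous distribution of zeros.* Let $\eta=a^{-2/3}$. For each lag $x$ of $H_1$, put $y=x/(1-\eta x)$, so that

$$H_1(s)=\prod_y\frac{1+y\eta}{1+y(s+\eta)}.$$

Since $\eta x\le a^{-1/3}$, (6) gives $\sum_y\kappa(y)=k_1+o(a)$ and $\sum_y\varphi(y)=m+o(a)$.

On $[-1,1]$, define

$$\rho_y(\xi)=\frac{y^2\sqrt{1-\xi^2}}{\pi\sqrt{1+y^2}\,(1+y^2\xi^2)}.$$

Its Cauchy transform is

$$\int\frac{\rho_y(\xi)\,d\xi}{z-j\xi}=\frac{y^2}{\sqrt{1+y^2}}\cdot\frac{\sqrt{1+z^2}-z\sqrt{1+y^2}}{1-y^2z^2},$$

where $\sqrt{1+z^2}\sim z$ at infinity. Indeed, both sides are analytic off $[-j,j]$, vanish at infinity, and have the same jump across this segment. The behaviour at infinity shows that $\rho_y$ has mass $\kappa(y)$. Simplifying,

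$$h_y(z):=\int\frac{\rho_y(\xi)\,d\xi}{z-j\xi}-\frac y{1+yz}=\frac{-y}{\sqrt{1+y^2}\,\big(\sqrt{1+y^2}+y\sqrt{1+z^2}\big)}.$$

Put $h=\sum_yh_y$ and $\rho=\sum_y\rho_y$. For $\operatorname{Re}z>0$, the last formula shows that

$$\operatorname{Im}h(z)\ge0\ \text{ if }\operatorname{Im}z\ge0,\qquad h(z)=-\big(1+O(|z|^2)\big)\sum_y\varphi(y)\ \text{ as }z\to0.\tag{7}$$

The implied constant is absolute.

*Step 3: discretization.* Define $\xi_l>0$ by $\int_0^{\xi_l}\rho=l$, for $1\le l\le\frac12\int\rho$. Let

$$p_2(z)=\prod_l(z^2+\xi_l^2),\qquad e(z)=\frac{p_2'(z)}{p_2(z)}-\int\frac{\rho(\xi)\,d\xi}{z-j\xi}.$$

Then $\deg p_2\le k_1+o(a)$. Measured from the origin, the distribution functions of the points $\pm\xi_l$ and of $\rho$ differ by at most one. Integration by parts gives

$$|e(z)|\le\int_{-\infty}^{\infty}\frac{d\xi}{|z-j\xi|^2}=\frac\pi{\operatorname{Re}z}.\tag{8}$$

The function $F(s)=H_1(s)\,p_2(s+\eta)/p_2(\eta)$ satisfies

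$$\log F(j\omega)=\int_\eta^{\eta+j\omega}(h+e)\,dz.$$

By (7) and conjugate symmetry, the contribution of $h$ has nonpositive real part. Integrate $e$ along the path

$$\eta\ \to\ \eta+|\omega|\ \to\ \eta+|\omega|+j\omega\ \to\ \eta+j\omega.$$

Then (8) gives

$$|F(j\omega)|\le e^\pi(1+|\omega|/\eta)^{2\pi}.\tag{9}$$

For $|\omega|\le A/a$, integrate along the vertical segment instead. Since $a\eta\to\infty$, (7) and (8) give $\log F(j\omega)=-jm\omega+o(1)$.

*Step 4: roll-off.* With $\ell=\lceil\sqrt a\rceil$, put

$$G_0(s)=p_1(s)\,\frac{p_2(s+\eta)}{p_2(\eta)}\,\Big(1+\frac s\eta\Big)^{-7}\Big(1+\frac{(\theta a-m)s}{\ell}\Big)^{-\ell}.$$

By (9), $G_0H$ is strictly proper and bounded by an absolute constant. On $|\omega|\le A/a$ it equals $e^{-j\theta a\omega}+o(1)$. All finite zeros and poles of $G_0$ lie in the open left half-plane.

Multiply $G_0$ by the integer power of $1+\delta s$ that makes it biproper, and call the result $G$. Both $G_0H$ and $GH$ are strictly proper, and $GH\to G_0H$ uniformly as $\delta\to0$. The order of $G$ is at most $\deg p_1+\deg p_2+7+\ell\le k+o(a)$. ∎

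### 3.3. The Minimal Orders

**Theorem 3.5.** *Fix $\mu\in(0,1)$ in Problem R, or $M>1$ in Problem C, and let $\Theta$ be given by (3). Let $0<\theta_-<\Theta<\theta_+$. There is a constant $C$, depending only on these parameters, such that for every lag plant $H$ and every $\omega_0>0$ the corresponding least order $n^*$, namely $r^*$ or $k^*$, satisfies*

$$\mathcal K_H\Big(\frac{\theta_+}{\omega_0}\Big)-C\ \le\ n^*\ \le\ \mathcal K_H\Big(\frac{\theta_-}{\omega_0}\Big)+C.$$

*Proof.* By scaling, assume that $\omega_0=1$.

*Lower bound.* If no such constant exists, there is a sequence of plants and feasible designs, of orders $k$, for which $\mathcal K_H(\theta_+)-k\to\infty$. Since $N_H$ is increasing, we may enlarge the maximizer in Definition 2.1 to obtain numbers $a$ with

$$a\to\infty,\qquad N_H(a)-k\ge\theta_+a.\tag{10}$$

In Problem R, apply Theorem 3.2 with $G=1/\tilde H$, $X=WGH/2$ and $Y=W/2$. Feasibility gives $\|X\|_\infty\le1$, and $\log|1/Y(a)|=\log(2+2a)=o(a)$.

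In Problem C, use $G=K$, $X=(1-S)/(M+1)$ and $Y=S/(M+1)$. We claim that $|S(a)|\ge1/2$ eventually. Otherwise, since $S(\infty)=1$, there is $a'>a$ with $|S(a')|=1/2$. Then $|X(a')|$ and $|Y(a')|$ are both at least $1/(2M+2)$. Apply (4) with parameter $a'$, $s=a'$ and $\epsilon=1$. Together with (10), this gives

$$\theta_+a\le18\log(2M+2),$$

which is false for large $a$. Thus $\log|1/Y(a)|=o(a)$ in this case too.

In both problems, $\Lambda/a\ge\theta_+-o(1)$ for each fixed $\epsilon$. By Montel's theorem, a subsequence of the functions $X$ converges locally uniformly to some $X_\infty$. Passing to the limit in (4), and then letting $\epsilon\to0$, gives

$$|X_\infty(s)|\le e^{-\theta_+\operatorname{Re}s}.$$

Hence $e^{\theta_+s}X_\infty$ is bounded and analytic. The specification holds throughout the half-plane by the maximum principle, so it also passes to the limit. It becomes $|W-2X_\infty|\le\mu$ in Problem R, and $|W-(M+1)WX_\infty|\le M$ in Problem C. Lemma 2.2(a) now gives $\theta_+\le\Theta$, a contradiction.

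*Upper bound.* Fix $\theta\in(\theta_-,\Theta)$, and take $Q,V$ from Lemma 2.2(b).

In Problem R, approximate $Q$ by a fixed stable minimum phase function $Q_1$ with $\|W(1-e^{-\theta s}Q_1)\|_\infty<\mu$. Take $G$ from Proposition 3.4 with $\Xi=WQ_1$. For large $a$, the ROM $\tilde H=1/(GQ_1)$ is feasible.

In Problem C, approximate $Q,V$ by fixed stable rational functions $Q_1,V_1$, with $Q_1$ strictly proper and $V_1(\infty)\ne0$. Take $G$ from Proposition 3.4 with $\Xi=Q_1$, and put

$$K=\frac{GQ_1W}{V_1},\qquad\Sigma=\frac{V_1}{W}+GHQ_1.$$

Since $V/W+e^{-\theta s}Q=1$ and $\|1/W\|_\infty=1$,

$$\|\Sigma-1\|_\infty\le\|V_1-V\|_\infty+\|Q_1-Q\|_\infty+o(1).$$

For sufficiently close approximations and large $a$, the inverse $\Sigma^{-1}$ is stable. Thus $S=V_1/(W\Sigma)$ and $KS=GQ_1/\Sigma$ are stable, and $\|WS\|_\infty=\|V_1/\Sigma\|_\infty\le M$. The controller is feasible.

In either problem, therefore, there is $a_0$ independent of $H$ with the following property. Whenever $a\ge a_0$ and $N_H'(a)\le\theta$, some feasible design has order at most

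$$N_H(a)-aN_H'(a)+(\theta-\theta_-)a.$$

Choose the smallest such $a$. If $a>a_0$, then $N_H'(a)=\theta$, and this bound equals $N_H(a)-\theta_-a\le\mathcal K_H(\theta_-)$. If $a=a_0$, it is at most $\mathcal K_H(\theta_-)+\theta a_0$. ∎

**Remark 2.** Order the lags so that $\tau_1\ge\dots\ge\tau_n$. Replacing each summand in (2) by the larger quantity $\min(t,\tau_i)$ gives $\sum_{i>k}\tau_i$. This is the sum of neglected time constants on which the rule in [12] is based. Formula (2) is its optimal counterpart at high order, and it can be much smaller. For $(s+1)^{-n}$ and $k=n/2$, the two dead times are $0.5n$ and about $0.134n$.

**Remark 3.** The proof does not give a numerical value for $C$. The constructed controllers may have very large high-frequency gain. Restricting that gain, or prescribing the feedthrough of the ROM as in [1], leaves the lower bounds valid.

### 3.4. Comparison with the Frequency-limited Error

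**Proposition 3.6.** *Let $H$ be a lag plant, $\Omega>0$, $0<\epsilon<1$, and $n_\Omega=\sum_i\min(1,\Omega\tau_i)$. There is a stable ROM, not necessarily minimum phase, of order at most $16n_\Omega+\log_2(1/\epsilon)+4$ such that $|\Delta_r(j\omega)|\le\epsilon$ for $|\omega|\le\Omega$.*

*Proof.* Let $H_s$ contain the lags with $\Omega\tau_i\ge1/4$, of which there are at most $4n_\Omega$. The factor $H_f=H/H_s$ satisfies $|\log H_f|\le4n_\Omega$ on $|s|\le2\Omega$. Its Taylor polynomial $p$ of degree $l$ therefore has relative error at most $e^{8n_\Omega}2^{-l}$ on $|s|\le\Omega$.

Take $l=\lceil12n_\Omega+\log_2(4/\epsilon)\rceil$ and $\tilde H=H_sp/(1+\delta s)^{l+1}$. For small $\delta$, we have $|\tilde H/H-1|\le\epsilon/3$ on the band, and the claim follows. ∎

In particular, the frequency-limited $\mathcal H_2$ norm of $\Delta_r$ for this ROM is at most $\epsilon\sqrt{\Omega/\pi}$.

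## 4. Examples

In both examples, $\mu$ or $M$ is fixed. All numbers are evaluated from closed-form expressions.

### 4.1. Example 1

For $H(s)=(s+1)^{-n}$, elementary maximization gives

$$\mathcal K_H(\theta)=n-\sqrt{\theta(2n-\theta)}\quad(0<\theta\le n),\qquad\vartheta_k=n-\sqrt{k(2n-k)}\quad(0\le k\le n).$$

For fixed $\omega_0$, Theorem 3.5 yields

$$n-n^*\sim\sqrt{2n\Theta/\omega_0}\qquad(n\to\infty).$$

Thus only about $\sqrt n$ states can be removed, however narrow the fixed bandwidth is.

For $\omega_0=q/n$ with fixed $q>\Theta$,

$$\frac{n^*}{n}\longrightarrow1-\sqrt{\frac\Theta q\Big(2-\frac\Theta q\Big)}.$$

**Table 1.** Limiting fraction of the plant order that is required.

| $q=n\omega_0$ | 2 | 5 | 20 | 100 |
|---|---|---|---|---|
| Problem R, $\mu=1/2$ | 0.081 | 0.348 | 0.658 | 0.845 |
| Problem C, $M=2$ | 0.004 | 0.229 | 0.584 | 0.810 |

Now let $\Omega$ be any fixed multiple of $\omega_0=q/n$. By Proposition 3.6, any prescribed relative accuracy on $[0,\Omega]$ is reached at an order independent of $n$.

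For large $n$, this remains true for the stable minimum phase ROMs assumed in the optimality conditions of [1]. Indeed, $H(s/n)\to e^{-s}$ uniformly on the rescaled band. There, $e^{-s}$ is approximated by $\exp(-s/(1+\delta s))$. This is a zero-free element of $\mathcal A$, and hence a uniform limit of stable minimum phase rational functions.

Consequently, at a fixed order the frequency-limited relative error can be below any prescribed tolerance for all large $n$, while no ROM of that order is feasible for Problem R.

### 4.2. Example 2

A rod whose temperature is controlled at one end and measured at the other, insulated, end has transfer function $1/\cosh\sqrt s$. Let $H$ be the product of its first $n$ lags, $\tau_i=\pi^{-2}(i-\tfrac12)^{-2}$.

Comparison with an integral gives

$$\sum_{i=1}^\infty g(a\tau_i)=\frac{I}{\pi}\sqrt a+O(1),\qquad I=\int_0^\infty g(u^{-2})\,du.$$

Substituting $x=u^{-2}$ and integrating by parts twice,

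$$I=2\int_0^\infty\frac{\sqrt x\,dx}{(1+x^2)^{3/2}}=\frac{2\Gamma(3/4)^2}{\sqrt\pi}.$$

Truncation at $n$ changes the sum by at most $a/(\pi^2n)$. Therefore, as $\omega_0\to\infty$ and $n/\omega_0\to\infty$, Theorem 3.5 gives

$$n^*\sim\frac{\Gamma(3/4)^4}{\pi^3}\,\frac{\omega_0}{\Theta}\approx0.0727\,\frac{\omega_0}{\Theta}.$$

On the other hand, $n_\Omega\le1+2\sqrt\Omega/\pi$. By Proposition 3.6, a stable ROM of order $O(\sqrt{\omega_0})$ reaches any fixed relative accuracy on any fixed multiple of the bandwidth. Up to a constant factor, every feasible controller needs at least the square of that order.

## 5. Conclusion

For scalar products of first-order lags and the loop shape $\omega_0/s$, the least ROM order under the robust stability measure and the least controller order under a sensitivity bound follow the same dead-time law. The law is sharp up to any fixed relative tolerance in $\omega_0$ and an additive constant independent of the plant. Its lower bound applies to every reduction and design algorithm. The examples show that relative accuracy within the bandwidth does not determine the order needed for loop shaping. The integral inequality also holds for plants with complex poles, zeros, or several inputs and outputs, but the sharp law for those plants is not determined here.
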